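# Sharp Variation Exponents for Wasserstein Stress Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein stress test projects a population onto $k$ moment constraints, moves the target along a segment, and plots the average output of a model. We determine how much this curve can oscillate. For a uniform population on a cube of dimension $d\ge2$, continuous constraints and models of Hölder smoothness $s\in(0,2]$, the worst-case variation exponent is $2/s$ when $k=1$ and $\max(2,2/s)$ when $k\ge2$. For the path of projected populations in $\mathcal W_2$, the exponents are $2$ and $4$. The one-constraint lower bounds use a smooth concave statistic. For that statistic, a linear model has a constant population curve, while its curve on $n$ samples has infinite total variation with probability at least $1-5^{-n}$. We also prove a Pythagorean inequality that needs no concavity of the statistic. Its optimal constant is $d+1$ for a uniform population on a convex body, with one statistic stressed to an extreme value.

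## 1 Introduction

Monteiro and Loubes (2026) explain a black-box model by prescribing the mean of a statistic $\Phi$ and replacing the data with the nearest distribution, in Wasserstein distance, that has this mean. The explanation is the curve traced by the average prediction as the prescribed mean moves. Their theory allows any continuous $\Phi$ and treats one target at a time. Among its limitations they list the lack of numerical summaries of the whole curve, and they suggest total variation as a candidate.

We ask whether that summary is finite, and whether their consistency theorem extends to it. If the projection is a translation, a Lipschitz model has a Lipschitz curve. For general $\Phi$, the answer depends on the smoothness of the model and on whether there is one constraint or more.

**Contributions.** The table gives the least $p\ge1$ for which the $p$-variation is finite for all continuous constraints and all feasible targets. It is stated for the uniform law on $[-1,1]^d$ with $d\ge2$. The upper bounds hold for more general populations, with constants independent of $\Phi$.

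| | populations in $\mathcal W_2$ | models of smoothness $s\in(0,2]$ | linear models |
|---|---|---|---|
| $k=1$ | $2$ | $2/s$ | $1$ |
| $k\ge2$ | $4$ | $\max(2,2/s)$ | $2$ |

With one constraint, total variation is therefore finite for models with a Lipschitz gradient, and no lower Hölder smoothness suffices. Holding a second statistic fixed can make it infinite for a linear model. We also find the optimal constant in the inequality behind the exponent $2$ (Theorem 1), and show that the total variation of a sample curve can be inconsistent (Proposition 7).

## 2 Related work

**Explanations by projection.** Stress curves have been built from entropic projections (Bachoc et al., 2023), quantile constraints (Il Idrissi et al., 2024) and Wasserstein projections under moment constraints (Monteiro and Loubes, 2026). We use the multiplier formula of the last work, which is related to the duality of Blanchet and Murthy (2019), and we reprove the version we need. The Pythagorean inequality for relative entropy is due to Csiszár (1975).

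**Regularization paths.** For one concave statistic, each individual follows a Tikhonov path. Torralba (1996) showed that such a path can have infinite length. Bolte and Pauwels (2022, Section 5.4) obtained examples of any finite smoothness order, for one chosen anchor point. We borrow their strategy of building a convex function from nested convex sets. An example for one anchor does not settle our question, since oscillations can cancel across a population, and Theorem 3 shows that for smooth models they do.

**Stability of transport maps.** Quantitative stability for arbitrary compactly supported targets is studied by Delalande and Mérigot (2023). Cazelles et al. (2026) bound the $L^1$ distance between maps by a power of a duality gap, and report optimal exponents due to Mérigot (2026). Our Lemma 10 is a bound of this kind, and we do not claim it as new. Summed along a path, it gives the exponent $4$ in $L^2$. We show that $4$ is optimal for two constraints and falls to $2$ for one.

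The improvement uses an integration by parts close to that of Chazal et al. (2010). They estimate gradients through the uniform distance between convex potentials, which does not telescope along a path. Our equality case is a computation on Voronoi cells related to the identity of Sibson (1980).

## 3 Methodology

Let $\Omega\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $\ell$. Let $Q\in\mathcal P(\Omega)$ have a bounded density $q$, and let $\Phi:\Omega\to\mathbb R^k$ be continuous. Put $t_0=\int\Phi\,dQ$ and choose a target $t_1$ in the convex hull of $\Phi(\Omega)$. For $\tau\in[0,1]$ define
$$P_\tau=\arg\min\Big\{\mathcal W_2^2(P,Q):\ P\in\mathcal P(\Omega),\ \int\Phi\,dP=(1-\tau)t_0+\tau t_1\Big\}.\tag{P}$$
A minimizer exists by compactness and is unique by Lemma 10. Let $S_\tau$ be the optimal map from $Q$ to $P_\tau$, and set $W=\mathcal W_2(Q,P_1)$. The *response curve* of a model $f$ is
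$$R_f(\tau)=\int f\,dP_\tau .$$

The upper bounds specific to one constraint use the following assumption.

**(H)** The density $q$ is Lipschitz on $\Omega$, and for some $\kappa\ge0$ we have $\nabla q(y)^\top(y-x)\le\kappa q(y)$ for all $x\in\Omega$ and almost all $y\in\Omega$. We write $m=d+\kappa$.

Uniform laws satisfy (H) with $m=d$. Any Lipschitz density bounded away from zero satisfies it with $\kappa=\ell\operatorname{Lip}(\log q)$.

**Notation.** The norm of $L^r(Q)$ is $\|\cdot\|_r$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(Q)$. For $p\ge1$, the $p$-variation of a path $\gamma$ in a metric space is
$$V_p(\gamma)=\sup_{\tau_0<\dots<\tau_N}\Big(\sum_i\operatorname{dist}(\gamma_{\tau_i},\gamma_{\tau_{i+1}})^p\Big)^{1/p}.$$
Thus $V_1$ is total variation, and $V_p(P;\mathcal W_2)\le V_p(S;L^2)$.

For $0<s\le1$, $\|f\|_{(s)}$ is the $s$-Hölder seminorm of $f:\mathbb R^d\to\mathbb R$. For $1<s\le2$, it is $\sup|\nabla f|$ plus the $(s-1)$-Hölder seminorm of $\nabla f$. The class $\mathcal H^s$ consists of the functions for which it is finite. The nearest-point map of a compact set $K$, defined almost everywhere, is $\pi_K$.

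## 4 Theoretical analysis

The upper bounds are proved in Appendix A and the examples are built in Appendix B. Brenier's theorem and Kantorovich duality are used as in Santambrogio (2015, Chapter 1).

### 4.1 Pythagorean inequality

**Theorem 1.** *Let $k=1$ and assume (H).*

*(a) We have $V_2(S;L^2)\le6\sqrt m\,W$. If $t_1$ is $\max\Phi$ or $\min\Phi$, then for all $\tau_0<\dots<\tau_N$,*
$$\sum_i\|S_{\tau_{i+1}}-S_{\tau_i}\|_2^2\le(m+1)\,W^2 .$$

*(b) Let $Q$ be uniform on $\Omega$ and let $\varepsilon>0$. There is $\Phi\in C^\infty(\mathbb R^d)$ such that, for $t_1=\max\Phi$, we have $W>0$ and*
$$V_2(S;L^2)\ge(1-\varepsilon)\sqrt{d+1}\,W,\qquad V_2(P;\mathcal W_2)\ge\tfrac{1-\varepsilon}2\sqrt{d+1}\,W .$$

**Remark 2.** If $\Phi$ is concave and $t_1\ge t_0$, each point is projected onto nested convex sets. For $a<b$, the obtuse-angle property then gives
$$|S_b(y)-S_a(y)|^2\le|S_b(y)-y|^2-|S_a(y)-y|^2 .$$
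Without concavity, an individual can jump between two almost equidistant destinations, and this pointwise inequality fails for every constant. Theorem 1 recovers its summed form after averaging over the population.

### 4.2 Response to one constraint

**Theorem 3.** *Let $k=1$ and assume (H). There is a constant $C$, depending only on $\Omega$ and $m$, with the following properties.*

*(a) If $f$ is the difference of two convex $L$-Lipschitz functions on $\mathbb R^d$, then $V_1(R_f)\le CL$.*

*(b) If $f\in\mathcal H^s$ with $0<s\le2$, then $V_{2/s}(R_f)\le C\|f\|_{(s)}$.*

Part (a) covers every continuous piecewise affine model with finitely many pieces, such as a ReLU network with linear output. The exponent in (b) is optimal even when the pointwise problems defining the projection are smooth and strongly convex.

**Theorem 4.** *Let $d\ge2$ and let $Q$ be uniform on $\Omega=[-1,1]^d$. There is a concave $\Phi\in C^\infty(\mathbb R^d)$ such that the following hold for $t_1=\max\Phi$.*

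*(a) For every $s\in(0,2)$, some $f\in\mathcal H^s$ has $V_p(R_f)=\infty$ for all $p<2/s$. In particular, $V_p(P;\mathcal W_2)=\infty$ for all $p<2$.*

*(b) Some $f$ belongs to $\mathcal H^s$ for every $s<2$ and has $V_1(R_f)=\infty$.*

*Moreover, $t_1$ is the $0.95$-quantile of $\Phi$ under $Q$.*

The last assertion places the example within the quantile range used by Monteiro and Loubes.

### 4.3 Several constraints

**Theorem 5.** *Let $k\ge1$ be arbitrary. There is a constant $C$, depending only on $\Omega$ and $\sup q$, such that*
$$V_2(S;L^1)\le CW,\qquad V_4(S;L^2)\le C\sqrt W,\qquad V_{\max(2,2/s)}(R_f)\le C\|f\|_{(s)}\quad(0<s\le2).$$
*For $0<\varepsilon<1$, the length of $(S_\tau)_{\tau\le1-\varepsilon}$ in $L^1(Q)$ is at most $CW\sqrt{\log(1/\varepsilon)}$.*

The loss relative to Theorems 1 and 3 already occurs when one statistic is stressed and one other is held fixed.

**Theorem 6.** *Let $d\ge1$, let $Q$ be uniform on $\Omega=[-1,1]^d$, and let $f(x)=x_1$. In both parts below, $k=2$ and the vectors $t_0,t_1$ have the same second coordinate.*

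*(a) For some continuous $\Phi$ and some $t_1$, we have $V_p(R_f)=\infty$ for all $p<2$ and $V_p(P;\mathcal W_2)=\infty$ for all $p<4$.*

*(b) For every sufficiently small $\varepsilon>0$, there are a piecewise affine $\Phi$ and a target $t_1$ for which the total variation of $R_f$ on $[0,1-\varepsilon]$ is at least $c\sqrt{\log(1/\varepsilon)}$. Here $c>0$ is an absolute constant.*

Appending zero coordinates to $\Phi$ does not change (P), so Theorems 1 and 3–6 give every entry of the table.

## 5 Consequences for explainability measures

### 5.1 Curves computed from a dataset

Let $Q_n$ be the empirical measure of $n$ independent draws from $Q$. Define $R_f^n$ by replacing $Q$ with $Q_n$ in $t_0$ and in (P), keeping $t_1$. For concave scalar $\Phi$ and $t_1=\max\Phi$, the projection is again unique (Appendix A.1).

**Proposition 7.** *Take $Q$, $\Phi$ and $t_1$ from Theorem 4, and let $f(x)=x_1$. Then $R_f\equiv0$. For every $n$, with probability at least $1-5^{-n}$, we have $V_p(R_f^n)=\infty$ for all $p<2$.*

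Consistency at each target therefore does not extend to total variation. The range $p<2$ is optimal for concave statistics, since the argument of Remark 2 gives $V_2(R^n_f)\le\ell\operatorname{Lip}(f)$.

### 5.2 Classification

For a binary classifier, $R_f$ is the proportion of positive predictions. No variation bound holds in this case, even for a decision stump.

**Proposition 8.** *Let $d\ge2$, let $Q$ be uniform on $\Omega=[-1,1]^d$, and let $f=\mathbf 1_{\{x_1>0\}}$. For some concave $\Phi\in C^\infty(\mathbb R^d)$ and $t_1=\max\Phi$,*
$$\liminf_{\tau\to1}R_f(\tau)=0,\qquad\limsup_{\tau\to1}R_f(\tau)=1 .$$

## 6 Conclusion

**Discussion.** Under (H), total variation is a finite population summary when one statistic is stressed and the model has a Lipschitz gradient or is a difference of Lipschitz convex functions. For Lipschitz models and any number of constraints, $2$-variation is finite, and no smaller exponent works in general.

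**Limitations.** Our constraints are constructed as worst cases. Their oscillations accumulate at $\tau=1$, which Theorem 5 shows to be necessary for population curves of Lipschitz models. The constraint in Theorem 6(a) is continuous but not smooth. For $V_2(P;\mathcal W_2)$, Theorem 1 determines the best constant only up to a factor of two.

**Future work.** We do not know whether the rate $\sqrt{\log(1/\varepsilon)}$ is attained with one constraint. Sharp bounds in terms of the degree of a polynomial statistic would also be useful.

## References

- F. Bachoc, F. Gamboa, M. Halford, J.-M. Loubes and L. Risser. Explaining machine learning models using entropic variable projection. *Information and Inference*, 2023.
- J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 2019.
- J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 2022. Section numbers refer to arXiv:2001.07999.
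- E. Cazelles, E. Pauwels and L. Portales. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366, 2026.
- F. Chazal, D. Cohen-Steiner and Q. Mérigot. Boundary measures for geometric inference. *Foundations of Computational Mathematics*, 2010.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal*, 2023.
- M. Il Idrissi, N. Bousquet, F. Gamboa, B. Iooss and J.-M. Loubes. Quantile-constrained Wasserstein projections for robust interpretability of numerical and machine learning models. *Electronic Journal of Statistics*, 2024.
- Q. Mérigot. Preprint on the stability of Brenier maps, 2026, as described by Cazelles et al. (2026, Section 1.2).
- A. L. Monteiro and J.-M. Loubes. Evaluating black-box vulnerabilities with Wasserstein-constrained data perturbations. arXiv:2603.15867, 2026.
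- F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.
- R. Sibson. A vector identity for the Dirichlet tessellation. *Mathematical Proceedings of the Cambridge Philosophical Society*, 1980.
- D. Torralba. PhD thesis, Université Montpellier II, 1996.

## A Proofs and additional results

### A.1 Multipliers

Let $U$ be continuous on $\Omega$, and for $y\in\mathbb R^d$ put
$$\phi(y)=\min_{x\in\Omega}\{\tfrac12|x-y|^2+U(x)\}.$$
We use three standard facts.

**(F1)** The function $u=\frac12|y|^2-\phi$ is a supremum of affine functions with slopes in $\Omega$, and each minimizer is a subgradient of $u$ at $y$. Hence the minimizer $T(y)$ is unique for almost every $y$, and $T=\nabla u=y-\nabla\phi$. If $U$ is convex, $T$ is unique everywhere and $1$-Lipschitz.

**(F2)** If $U_j\to U$ uniformly, cluster points of minimizers are minimizers. The corresponding maps therefore converge almost everywhere.

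**(F3)** If $U$ is an affine function of $\Phi$, then $T_\#Q$ is the unique projection for the target $\int\Phi(T)\,dQ$, and $T$ is its optimal map. To see this, take any coupling of $Q$ with a feasible measure and integrate
$$\tfrac12|x-y|^2+U(x)\ge\tfrac12|T(y)-y|^2+U(T(y)).$$
The terms in $U$ cancel, and equality forces $x=T(y)$. For convex $U$, the argument also applies to $Q_n$.

Now let $k=1$. After changing the sign of $\Phi$ if necessary, assume $t_1\ge t_0$. Put $\Psi=\max\Phi-\Phi$, and write $\phi_\lambda,T_\lambda$ for the objects associated with $U=\lambda\Psi$, $\lambda\ge0$. With $K=\{\Psi=0\}$, set $\phi_\infty=\frac12\operatorname{dist}(\cdot,K)^2$ and $T_\infty=\pi_K$.

On $\Omega$ we have $\phi_0=0$, and $\phi_\lambda$ is concave in $\lambda$, nondecreasing, and at most $\phi_\infty$. Comparing minimizers for $a<b$ gives
$$\Psi(T_b)\le\Psi(T_a),\qquad|T_a-y|\le|T_b-y| .\tag{1}$$
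Since $\frac12|T_\lambda-y|^2+\lambda\Psi(T_\lambda)\le\phi_\infty$, we have $T_\lambda\to T_\infty$ almost everywhere along any sequence $\lambda\to\infty$. Also, $(T_\infty)_\#Q$ is the projection for the target $\max\Phi$, because this target forces the support into $K$.

By (F2) and (1), $\int\Phi(T_\lambda)\,dQ$ is continuous and nondecreasing from $t_0$ to $\max\Phi$. It equals $t_1$ at some $\Lambda\in[0,\infty]$, and we take $\Lambda=\infty$ if $t_1=\max\Phi$. By (F3), the path $(T_\lambda)_{0\le\lambda\le\Lambda}$ is a monotone reparametrization of $(S_\tau)$. Variations can thus be computed in $\lambda$.

**Lemma 9.** *Assume (H). Let $G$ be the gradient of a smooth convex function on $\mathbb R^d$, with $G(\Omega)\subset\Omega$. For every Lipschitz $w\ge0$ on $\Omega$ and every $\lambda$,*
$$\langle\nabla w,\,G(T_\lambda)-y\rangle\le m\int w\,dQ .$$
*In particular,*
$$-\langle\nabla w,\nabla\phi_\lambda\rangle\le m\int w\,dQ .\tag{2}$$

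*Proof.* Let $\tilde u$ be a mollification of the convex function $\frac12|y|^2-\phi_\lambda$. Its gradient lies in $\Omega$. The field $X=G(\nabla\tilde u)$ takes values in $\Omega$, and $\operatorname{div}X\ge0$ because it is the trace of a product of two positive semidefinite matrices. With $\mathbf n$ the outer normal, the divergence theorem gives
$$\int_\Omega\nabla w^\top(X-y)\,q=\int_{\partial\Omega}wq\,(X-y)^\top\mathbf n+\int_\Omega wq\,(d-\operatorname{div}X)+\int_\Omega w\,\nabla q^\top(y-X).$$
The boundary term is nonpositive because $\Omega$ is convex. The other terms sum to at most $(d+\kappa)\int w\,dQ$. Dominated convergence removes the mollification. Taking $G$ to be the identity gives (2). ∎

### A.2 Proof of Theorem 1(a)

For $a<b$,
$$\|T_b-T_a\|_2^2=\|\nabla\phi_b\|_2^2-\|\nabla\phi_a\|_2^2-2\langle\nabla(\phi_b-\phi_a),\nabla\phi_a\rangle.\tag{3}$$
Suppose first that $\Lambda=\infty$. Apply (2) with $w=\phi_b-\phi_a$ and sum over a partition of $[0,\infty]$. Since $2\phi_\infty=|\nabla\phi_\infty|^2$ almost everywhere,
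$$\sum_i\|T_{\lambda_{i+1}}-T_{\lambda_i}\|_2^2\le\|\nabla\phi_\infty\|_2^2+2m\int\phi_\infty\,dQ=(m+1)W^2 .$$

The case $\Lambda=0$ is trivial. If $0<\Lambda<\infty$, rescale $\Psi$ so that $\Lambda=2$. By (1), $\|\nabla\phi_\lambda\|_2\le W$ for $\lambda\le2$. Testing the minimum defining $\phi_1$ at $T_2$ gives $2\phi_1-\phi_2\le\frac12|T_2-y|^2$, so
$$\int(2\phi_1-\phi_2)\,dQ\le W^2/2 .\tag{4}$$

*The interval $[0,1]$.* Take a partition $0=\lambda_0<\dots<\lambda_N=1$ and put $h=\phi_2-\phi_1$. By concavity, the functions
$$w_i=\phi_{\lambda_{i+1}}-\phi_{\lambda_i}-(\lambda_{i+1}-\lambda_i)h$$
are nonnegative. Their sum is $2\phi_1-\phi_2$. Equations (2)–(4) and the bound $\|\nabla h\|_2\le2W$ give
$$\sum_i\|T_{\lambda_{i+1}}-T_{\lambda_i}\|_2^2\le W^2+mW^2+2\|\nabla h\|_2W\le(m+5)W^2 .$$

*The interval $[1,2]$.* The function $\bar\phi_\lambda=\phi_\lambda/\lambda$ is nonincreasing in $\lambda$. For $1\le a<b\le2$, apply (2) to $w=\bar\phi_a-\bar\phi_b$:
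$$\|\nabla w\|_2^2=\|\nabla\bar\phi_a\|_2^2-\|\nabla\bar\phi_b\|_2^2-\tfrac2b\langle\nabla w,\nabla\phi_b\rangle\le\|\nabla\bar\phi_a\|_2^2-\|\nabla\bar\phi_b\|_2^2+2m\int w\,dQ .$$
By (4), the sum over a partition is at most $(1+m/2)W^2$. Since $T_a-T_b=(b-a)\nabla\bar\phi_b-a\nabla w$, Minkowski's inequality bounds the $2$-variation on $[1,2]$ by $(1+\sqrt{2m+4})W$.

The $2$-variation is subadditive over adjacent intervals, and $\sqrt{m+5}+1+\sqrt{2m+4}\le6\sqrt m$ for $m\ge1$. ∎

### A.3 Proof of Theorem 3

In this proof, write $R_f(\lambda)=\int f(T_\lambda)\,dQ$. Fix a closed ball in $\Omega$ with center $x_0$ and radius $\delta>0$, and define
$$\Gamma(\lambda)=m\int\phi_\lambda\,dQ+\langle\nabla\phi_\lambda,\,y-x_0\rangle .$$
Then $\Gamma(0)=0$ and $\Gamma\le(m/2+1)\ell^2$.

Let $g$ be smooth and convex, with $|\nabla g|\le L$ on $\Omega$. For $a<b$, apply Lemma 9 at $\lambda=a$ with $G=x_0+(\delta/L)\nabla g$ and $w=\phi_b-\phi_a$. Since $\nabla w=T_a-T_b$, convexity of $g$ gives
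$$R_g(a)-R_g(b)\le\langle\nabla g(T_a),\nabla w\rangle\le\frac L\delta\big(\Gamma(b)-\Gamma(a)\big).\tag{5}$$
Thus $R_g+(L/\delta)\Gamma$ is nondecreasing, and so is $\Gamma$, by the case $g=0$. It follows that
$$V_1(R_g)\le L\ell+(m+2)L\ell^2/\delta .$$
Mollification extends this to all convex $L$-Lipschitz functions, which proves (a).

For (b), assume $\|f\|_{(s)}\le1$. If $s\le1$, Jensen's inequality gives
$$|R_f(b)-R_f(a)|\le\|T_b-T_a\|_1^s,\tag{6}$$
and Theorem 1(a) concludes.

Let $1<s\le2$. Put $h=\frac12|x-x_0|^2$ and $\omega=R_h+(\ell+1)\Gamma/\delta$. If $\tilde f$ is smooth with $|\nabla\tilde f|\le1$ and $\|D^2\tilde f\|_{\rm op}\le1$, then (5) applies to $h\pm\tilde f$ with $L=\ell+1$. Hence
$$|R_{\tilde f}(b)-R_{\tilde f}(a)|\le\omega(b)-\omega(a).$$
In particular $\omega$ is nondecreasing, and its total increase is at most $C$.

Mollify $f$ at scale $\eta$ with an even kernel. The result is uniformly within $\eta^s$ of $f$, has gradient at most $1$, and has Hessian at most $C\eta^{s-2}$. Writing $\Delta=\omega(b)-\omega(a)$, we obtain
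$$|R_f(b)-R_f(a)|\le2\eta^s+(1+C\eta^{s-2})\Delta .$$
Take $\eta=\sqrt\Delta$, or let $\eta\to0$ if $\Delta=0$. Since $\Delta\le C$, the increment is at most $C\Delta^{s/2}$. Raising to the power $2/s$ and summing proves (b). ∎

### A.4 Proof of Theorem 5

Write $c(P)=\frac12\mathcal W_2^2(P,Q)$ and $M=\ell^d\sup q$.

**Lemma 10.** *If $T,T'$ are the optimal maps from $Q$ to $P,P'\in\mathcal P(\Omega)$, and $\bar P=(P+P')/2$, then*
$$\|T-T'\|_1^2\le8d^2M\,\big[c(P)+c(P')-2c(\bar P)\big].$$

*Proof.* By Kantorovich duality, there is a continuous $U$ such that $c(\bar P)=\int\phi\,dQ-\int U\,d\bar P$, with $\phi$ and $u$ as in A.1. The function
$$E(y,x)=\tfrac12|x-y|^2+U(x)-\phi(y)$$
is nonnegative on $\mathbb R^d\times\Omega$. Put $\mathcal E=\int E(y,T(y))\,dQ$, and define $\mathcal E'$ likewise. Then $\mathcal E+\mathcal E'$ equals the bracket in the statement.

Let $e$ be a signed coordinate vector and let $h>0$. The inequality $E(y+he,x)\ge0$ reads $h\,e^\top x\le E(y,x)+u(y+he)-u(y)$. Convexity gives $-h\,e^\top\nabla u(y)\le u(y-he)-u(y)$. Adding these, for both signs of $e$, we get
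$$h\,|e^\top(x-\nabla u(y))|\le E(y,x)+\big[u(y+he)+u(y-he)-2u(y)\big].$$
The second difference is nonnegative. Its integral along any line parallel to $e$ is at most $h^2\ell$, since the slope of $u$ varies by at most $\ell$. By Fubini's theorem, its $Q$-integral is at most $Mh^2$.

Set $x=T(y)$, integrate, optimize in $h$ and sum over the coordinates. This gives $\|T-\nabla u\|_1\le2d\sqrt{M\mathcal E}$. The same bound holds for $T'$ with $\mathcal E'$, and the triangle inequality concludes. ∎

The function $v(\tau)=c(P_\tau)$ is convex, because $c$ is convex and the constraints are linear in $P$. It is nonnegative and vanishes at $0$, so it is nondecreasing. For $a<b$, the measure $(P_a+P_b)/2$ is feasible at $(a+b)/2$. Lemma 10 gives
$$\|S_b-S_a\|_1^2\le C\big[v(a)+v(b)-2v(\tfrac{a+b}2)\big]\le C\,[v(b)-v(a)].\tag{7}$$
Summing yields $V_2(S;L^1)\le CW$. The bound in $L^2$ follows from $\|S_b-S_a\|_2^2\le\ell\|S_b-S_a\|_1$. The bound on $R_f$ follows as in (6), with exponent $\min(s,1)$.

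For $b<1$, the middle term of (7) is also at most $C(b-a)(v'(b)-v'(a))$, where $v'$ is the right derivative. For a partition of $[0,1-\varepsilon]$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_i\|S_{\tau_{i+1}}-S_{\tau_i}\|_1\Big)^2\le C\Big(\sum_i\frac{\tau_{i+1}-\tau_i}{1-\tau_{i+1}}\Big)\Big(\sum_i(1-\tau_{i+1})\big(v'(\tau_{i+1})-v'(\tau_i)\big)\Big).$$
By summation by parts and convexity, the last sum is at most
$$(1-\tau_N)v'(\tau_N)+\sum_i(\tau_{i+1}-\tau_i)v'(\tau_i)\le v(1)=W^2/2 .$$
Refining the partition cannot decrease the left side, and the first sum on the right tends to $\log(1/\varepsilon)$ as the mesh tends to zero. ∎

## B Examples

### B.1 Realizing nested sets

**Lemma 11.** *Let $K_1\supset K_2\supset\cdots$ be nonempty compact subsets of $\Omega$, and let $\varepsilon_i>0$. There are a nonnegative $\Psi\in C^\infty(\mathbb R^d)$ with zero set $\bigcap_iK_i$ and multipliers $\lambda_i\uparrow\infty$ such that $\|T_{\lambda_i}-\pi_{K_i}\|_2<\varepsilon_i$.*

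*If the sets are convex, $\Psi$ can be taken convex, with $\sup_\Omega|T_{\lambda_i}-\pi_{K_i}|<\varepsilon_i$. If they are also symmetric about the origin, $\Psi$ can be taken even.*

*Proof.* Choose a smooth $\psi_i\ge0$ with zero set $K_i$. In the convex case, write $K_i$ as a countable intersection of half-spaces $\{z_j^\top x\le b_j\}$ and take $\psi_i=\sum_j\beta_j\zeta(z_j^\top x-b_j)$. Here $\zeta\ge0$ is smooth and convex with zero set $(-\infty,0]$, and the $\beta_j>0$ decrease fast enough. In the symmetric case, use $\psi_i(x)+\psi_i(-x)$.

We choose $\Psi=\sum_ic_i\psi_i$ inductively, with $c_i>0$. The partial sum $\Psi_i=\sum_{j\le i}c_j\psi_j$ has zero set $K_i$. By A.1, for some $\lambda_i>\lambda_{i-1}+1$, where $\lambda_0=0$, the map associated with $\lambda_i\Psi_i$ is within $\varepsilon_i/2$ of $\pi_{K_i}$. By (F2), there is $\eta_i>0$ such that changing $\Psi_i$ by at most $\eta_i$ on $\Omega$ moves this map by less than $\varepsilon_i/2$.

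Choose each $c_j$ so that $c_j\max_\Omega\psi_j\le2^{-j}\min_{i<j}\eta_i$, and so that the derivatives of $c_j\psi_j$ up to order $j$ are at most $2^{-j}$ on the ball of radius $j$. The sum is then smooth and has the required properties. In the convex case all the maps are $1$-Lipschitz, so both convergences used above are uniform on $\Omega$. ∎

In B.2–B.5 we take $\Phi=-\Psi$ and $t_1=\max\Phi=0$.

### B.2 Proof of Theorem 1(b)

Put $F_0=\partial\Omega$. Let $x_j\in\Omega$ be a farthest point from $F_{j-1}$, at distance $h_j$, and put $F_j=F_{j-1}\cup\{x_j\}$. The points $x_1,\dots,x_j$ are $h_j$-separated, so $h_j\to0$. Write
$$\varphi_j=\tfrac12\operatorname{dist}(\cdot,F_j)^2,\qquad\pi_j=\pi_{F_j},\qquad E_j=\|\nabla\varphi_j\|_2^2=2\int\varphi_j\,dQ .$$
Then $E_j\to0$.

The function $w=\varphi_{j-1}-\varphi_j$ is nonnegative and vanishes on $\partial\Omega$. We have $\pi_j=x_j$ on $\{w>0\}$, and $\nabla w=0$ almost everywhere on $\{w=0\}$. Since $Q$ is uniform, integration by parts gives
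$$-\langle\nabla w,\nabla\varphi_j\rangle=\langle\nabla w,\,x_j-y\rangle=d\int w\,dQ .$$
The expansion (3) becomes
$$\|\pi_j-\pi_{j-1}\|_2^2=(d+1)(E_{j-1}-E_j),$$
and these terms sum to $(d+1)E_0$.

On $\{w>0\}$, both $\pi_j(y)$ and $\pi_{j-1}(y)$ lie within $h_j$ of $y$. Moreover, $(\pi_j)_\#Q$ has mass $Q(w>0)$ at $x_j$, which is at distance $h_j$ from $F_{j-1}$. Hence
$$\|\pi_j-\pi_{j-1}\|_2^2\le4h_j^2\,Q(w>0)\le4\,\mathcal W_2^2\big((\pi_j)_\#Q,(\pi_{j-1})_\#Q\big).$$
Apply Lemma 11 to the sequence $F_N,\dots,F_1,F_0,F_0,\dots$. Then $W^2=E_0>0$, and both claims follow by taking $N$ large and the tolerances small. ∎

### B.3 Proof of Theorem 4

Let $(\rho,\theta)$ be polar coordinates for $(x_1,x_2)$. Each planar set below is multiplied by $[-1,1]^{d-2}$, so its nearest-point map leaves the other coordinates unchanged.

**The constraint.** Start from $r=1/2$. For $j=20,21,\dots$, put $\nu=2^j$ and repeat the following step $N_j=\lfloor4^j/j^2\rfloor$ times:

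1. List the centered disc of radius $r$.
2. List its inscribed regular $\nu$-gon with a vertex at $\theta=0$.
3. Replace $r$ by the inradius $r\cos(\pi/\nu)$.

Call these steps block $j$, and let $I_j$ be the closed interval between its final and initial radii. After the block, decrease $r$ by a further $2^{1-j}$.

A step of block $j$ decreases $r$ by at most $3\cdot4^{-j}$. The total decrease is at most $\sum_{j\ge20}(3j^{-2}+2^{1-j})<1/6$, so the radii tend to some $r_\infty\in[1/3,1/2]$.

The listed sets are nested, convex and symmetric. Apply Lemma 11 with tolerance $2^{-j^2}$ in block $j$. The resulting $\Phi$ is smooth, concave and even. It attains its maximum on a set of mass
$$\pi r_\infty^2/4\in(0.05,\,0.2),\tag{8}$$
which proves the assertion on the quantile.

**One step.** Fix a disc $A$ of radius $r$ in block $j$, and its polygon $A'$. We need two geometric facts.

First, for $y\notin A'$, the angle of $\pi_{A'}(y)$ lies between that of $y$ and that of a nearest vertex. To check this, rotate and reflect so that an edge has its midpoint at angle $0$ and $y$ has angle in $[0,\pi/\nu]$. Then $y_1>r\cos(\pi/\nu)$, and the projection is
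$$\big(r\cos(\pi/\nu),\ \min\{y_2,\,r\sin(\pi/\nu)\}\big).$$

Second, suppose $y$ has radius $\rho>r$ and its angle differs by $\alpha$ from that of a vertex. Then $\pi_{A'}(y)$ is this vertex whenever
$$\nu|\alpha|\le1-r/\rho .\tag{9}$$
Indeed, the normal cone condition is $|\sin\alpha|\le(\cos\alpha-r/\rho)\tan(\pi/\nu)$. Under (9), with $\beta=1-r/\rho$, its left side is at most $\beta/\nu$ and its right side is at least $\pi\beta/(2\nu)$.

**The model.** Choose a smooth $\chi_j$ equal to $1$ on $I_j$ and supported within distance $2^{-j}$ of $I_j$, with $|\chi_j^{(l)}|\le C2^{jl}$ for $l\le2$. These functions have disjoint supports. For amplitudes $b_j>0$, put
$$f=\sum_jb_j\,\chi_j(\rho)\cos(2^j\theta).$$
The derivatives of order $l\le2$ of the $j$-th term are at most $Cb_j2^{jl}$, so its seminorm in $\mathcal H^s$ is at most $Cb_j2^{js}$. At any pair of points, at most two terms contribute. Hence $f\in\mathcal H^s$ whenever $b_j=O(2^{-js})$.

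Compare $f(\pi_{A'}(y))$ with $f(\pi_A(y))$. They agree for $y\in A'$. Otherwise both projections have radius in $I_j$, where $f=b_j\cos(\nu\theta)$. The map $\pi_A$ preserves angles, so the first geometric fact gives $f(\pi_{A'}(y))\ge f(\pi_A(y))$.

Now consider the points with $3/4\le\rho\le1$ and $1/6\le\nu|\alpha|\le1/3$. They have mass $7/384$ and satisfy (9). On this set the difference is at least $b_j(1-\cos\frac16)$. Therefore, for an absolute $c_0>0$,
$$\int f(\pi_{A'})\,dQ-\int f(\pi_A)\,dQ\ge c_0b_j .$$

For (a), take $b_j=2^{-js}$. The error from Lemma 11 is $O(2^{-j^2\min(s,1)})=o(b_j)$. For large $j$, the curve $R_f$ thus has $N_j$ increments of size at least $c_0b_j/2$ on nonoverlapping intervals. Since $N_j2^{-jsp}\to\infty$ when $sp<2$, we get $V_p(R_f)=\infty$. The claim on $\mathcal W_2$ follows from the case $s=1$, because $|R_f(b)-R_f(a)|\le\operatorname{Lip}(f)\,\mathcal W_2(P_a,P_b)$.

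For (b), take $b_j=j4^{-j}$. Then $f\in\mathcal H^s$ for every $s<2$, the error is again $o(b_j)$, and $\sum_jN_jb_j=\infty$. ∎

### B.4 Proof of Proposition 7

Since $\Psi$ is even, each $T_\lambda$ is odd, and so $R_f\equiv0$.

Let $(\rho_i,\theta_i)$ be the polar coordinates of the sample points, and let $J=\{i:\rho_i>r_\infty\}$. By (8), $J$ is nonempty with probability at least $1-5^{-n}$.

The doubling map is ergodic on the $n$-torus, and $(\theta_1,\dots,\theta_n)$ has a density. Almost surely, the orbit $2^j(\theta_1,\dots,\theta_n)$ therefore visits every nonempty open set infinitely often, and no $\sin\theta_i$ is zero. Fix such a sample with $J\ne\emptyset$, and put $\beta=\min_{i\in J}(1-r_\infty/\rho_i)$.

In block $j$, let $\alpha_i$ be $\theta_i$ minus the angle of a nearest vertex, so that $2^j\alpha_i\equiv2^j\theta_i$ modulo $2\pi$. For infinitely many $j$,
$$\beta/4<2^j\alpha_i\operatorname{sign}(\sin\theta_i)<\beta/2\qquad\text{for all }i\in J .$$
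For large such $j$, condition (9) holds for every $i\in J$ and every $r\in I_j$. Passing from a disc to its polygon changes the first coordinate of the projection of point $i$ by
$$r\cos(\theta_i-\alpha_i)-r\cos\theta_i=r\alpha_i\sin\theta_i+O(4^{-j})\ge c\,2^{-j},$$
where $c>0$ depends only on the sample. Points with $i\notin J$ belong to all the listed sets and do not move.

By (F3) and the uniform approximation in Lemma 11, $R_f^n$ has $N_j$ nonoverlapping increments of size at least $c2^{-j}/(2n)$, for infinitely many $j$. Finally, $N_j2^{-jp}\to\infty$ for $p<2$. ∎

### B.5 Proof of Proposition 8

Let $K_0$ be the unit ball. Suppose $K_{i-1}$ contains the origin in its interior, and put $\sigma=(-1)^i$. Choose $r>0$ so that the centered ball of radius $2r$ lies in $K_{i-1}$.

In the ball of radius $r$ centered at $\sigma re_1$, every point other than the origin satisfies $\sigma x_1>0$. The points that project to the origin form a ray, which is a null set. Move the center slightly toward the origin. By continuity of the projection in the center, we obtain a ball $K_i\subset K_{i-1}$ with the origin in its interior, and some $\varepsilon_i>0$, such that
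$$Q\big(\sigma e_1^\top\pi_{K_i}>\varepsilon_i\big)>1-2^{-i}.$$
Apply Lemma 11 to these balls and tolerances. At $\lambda_i$, the response exceeds $1-2^{-i}$ for even $i$ and is below $2^{-i}$ for odd $i$. The corresponding values of $\tau$ tend to $1$ because $\lambda_i\to\infty$. They differ from $1$ because $P_1=\delta_0$. ∎

### B.6 Proof of Theorem 6

The constraints will depend only on $x_1$. The other coordinates then do not move, and we may take $d=1$.

**The constraints.** Let $a_1\ge a_2\ge\cdots>0$ be a finite or infinite sequence with $\sum_ia_i^2=1/1600$. Put
$$r_0=0,\qquad r_1=15/16,\qquad r_{i+1}=r_i+100a_i^2\quad(i\ge1).$$
These nodes end at $1$ or increase to $1$. Define two continuous functions on $[0,1]$, affine between consecutive nodes:

- $\psi$ has slope $-100^{-i}$ on $[r_i,r_{i+1}]$ for $i\ge0$, and $\psi(1)=0$.
- $g(r_i)=(-1)^ia_i$ for each term $a_i$, $g(1)=0$, and $g(0)$ is chosen so that $\int_0^1g=0$.

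Set
$$\Phi(x)=\big(\psi(|x|),\ x-g(|x|)\big),\qquad t_1=(0,0).$$
Then $t_0=(\int_0^1\psi,\,0)$, and $t_1$ is attained by $(\delta_{-1}+\delta_1)/2$.

Fix an index $i$ of the sequence. We have $|g|\le a_i$ on $[r_i,1]$. Also $|g(0)|\le2a_1$ and $a_1\le1/40$, so all slopes of $g$ on $[0,r_{i+1}]$ are at most $1/(50a_i)$ in absolute value. These bounds give
$$|g(r)-g(r_i)|\le\frac{|r-r_i|}{50a_i}\qquad(0\le r\le1).\tag{10}$$

**The minimizers.** Put $\lambda=2\cdot100^{i-1}$ and let $|\mu|\le2a_i\le1/20$. Let $T^\mu$ be the map of A.1 for $U=\lambda\Phi_1-\mu\Phi_2$. Completing the square shows that $T^\mu(y)=\operatorname{sign}(z)\,\xi(|z|)$ almost everywhere, where $z=y+\mu$ and $\xi(|z|)$ minimizes
$$H(r)=\tfrac12(r-|z|)^2+\lambda\psi(r)+\mu g(r)\quad\text{on }[0,1].$$
The slopes of $\lambda\psi$ are at most $-2$ to the left of $r_i$ and at least $-1/50$ to its right. With (10), this gives
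$$\begin{aligned}H(r)-H(r_i)&\ge(r_i-r)\big(2-1-\tfrac1{25}\big)>0&&\text{if }r<r_i,\\ H(r)-H(r_i)&\ge(r-r_i)\big(\tfrac{15}{16}-\tfrac45-\tfrac1{50}-\tfrac1{25}\big)>0&&\text{if }r>r_i\text{ and }|z|\le\tfrac45.\end{aligned}$$
Therefore
$$|T^\mu(y)|\ge r_i,\quad\text{with equality when }|y|\le3/4 .\tag{11}$$

**Calibration.** By oddness in $z$,
$$\int T^\mu\,dQ=\frac12\int_{1-\mu}^{1+\mu}\xi(z)\,dz=\vartheta\mu\quad\text{for some }\vartheta\in[\tfrac{15}{16},1].\tag{12}$$
Since $|g(|T^\mu|)|\le a_i$, the integral $\int\Phi_2(T^\mu)\,dQ$ is negative at $\mu=-2a_i$ and positive at $\mu=2a_i$. It is continuous by (F2), so it vanishes at some $\mu_i$.

By (11), $\int\Phi_1(T^{\mu_i})\,dQ$ lies between $\frac34\psi(r_i)$ and $\psi(r_i)$. Write this integral as $(1-\tau_i)\int_0^1\psi$. We have
$$\psi(r_i)=\sum_{j\ge i}100^{1-j}a_j^2,\qquad\psi(r_{i+1})\le\frac{\psi(r_i)}{100},\qquad\psi(r_1)<\frac{r_1^2}2\le\int_0^1\psi\le\frac12 .$$
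Hence $0<\tau_1<\tau_2<\cdots$ and $1-\tau_i\ge100^{1-i}a_i^2$. By (F3), $P_{\tau_i}=(T^{\mu_i})_\#Q$.

**The oscillations.** The second constraint and (11) give
$$(-1)^iR_f(\tau_i)=(-1)^i\int g(|T^{\mu_i}|)\,dQ\ge\tfrac34a_i-\tfrac14a_i=\tfrac12a_i .$$
By (12), also $(-1)^i\mu_i\ge a_i/2$.

The measure $P_{\tau_i}$ gives mass $(1+\mu_i)/2$ to $[r_1,1]$ and the remaining mass to $[-1,-r_1]$. Any coupling of $P_{\tau_i}$ and $P_{\tau_{i+1}}$ must therefore carry mass at least $a_i/4$ across a gap of length $15/8$. We conclude that
$$|R_f(\tau_{i+1})-R_f(\tau_i)|\ge a_i/2,\qquad\mathcal W_2^2(P_{\tau_i},P_{\tau_{i+1}})\ge a_i/2 .$$

For (a), take $a_i$ proportional to $1/(\sqrt i\,\log(i+1))$. This sequence is square summable, and $\sum_ia_i^p=\infty$ for $0<p<2$. Both claims follow.

For (b), put $N=\lfloor\log(1/\varepsilon)/\log1600\rfloor$ and take $a_1=\dots=a_N=1/(40\sqrt N)$. Then
$$1-\tau_N\ge\frac{100^{-N}}{16N}\ge1600^{-N}\ge\varepsilon .$$
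The total variation of $R_f$ on $[0,1-\varepsilon]$ is thus at least $(N-1)/(80\sqrt N)$, which is at least $c\sqrt{\log(1/\varepsilon)}$ once $N\ge2$. ∎
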